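# Tight Bounds on Inequality Degree and Inflation Multiplicity in Networks with Bipartite Sources

Claude

*Autonomous unpublished manuscript*

Wolfe, Spekkens and Fritz asked for bounds on two numbers attached to a causal structure: the degree of the polynomial inequalities that characterize it, and the number of copies of each hidden variable that their inflation technique requires. We determine both, up to constants in the top exponent, for every fixed connected network of bipartite classical sources that is not a Bell scenario.

Let the network have $n$ observed variables with $d$ outcomes each, with $d$ large. The least degree of a complete description by polynomial inequalities is $2^{\Theta(d^n)}$, even if the description need only be correct on distributions of full support. For the Triangle scenario, the boundary of the compatible set contains a piece of an irreducible hypersurface of degree $2^{\Omega(d^3)}$. To refute every incompatible rational distribution with denominator at most $q$, where $q\ge d^{2n^2+2}$, the linear programs of the inflation technique need $q^{2^{\Theta(d^n)}}$ copies of a source. In the excluded Bell scenarios, namely the trees of diameter at most three, both numbers are $O(d)$. The lower bounds come from distributions that force the hidden variables to perform $\Theta(d^n)$ successive squarings while revealing none of the intermediate results.

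## I. INTRODUCTION

A causal structure with hidden variables restricts the joint distribution of the observed ones, and a central task of causal inference is to make these restrictions explicit. For the Bell scenario they are linear inequalities in the conditional probabilities. When several independent hidden variables are present, as in the Triangle scenario or in entanglement swapping, nonlinear inequalities are needed [2–4].

The **inflation technique** of Wolfe, Spekkens and Fritz [1] derives polynomial inequalities by duplicating the nodes of the causal structure and solving a marginal problem on the result. The concluding section of Ref. [1] asks how far this must be pushed. It singles out the multiplicity of duplication beyond which nothing is gained, and the maximum degree of the polynomials that characterize the scenario. It suggests that the two numbers are related, and leaves open how to bound either.

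Two later results bear on these questions. Rosset, Gisin and Wolfe [5] bounded the cardinality of the hidden variables, so that finitely many polynomial inequalities suffice. Navascués and Wolfe [6] proved that inflation refutes every incompatible distribution in a network at some finite multiplicity. Combined with quantifier elimination, whose use for hidden-variable models goes back to Geiger and Meek [7], these results give enormous upper bounds on both numbers.

Much less is known in the other direction. A complete list of inequalities has been conjectured for symmetric binary distributions in the Triangle scenario [8], but we are not aware of a superpolynomial lower bound on the degree for any fixed network. High degree and algebraic universality do occur in models whose hidden variables have a *prescribed* number of values [9, 10]. That restriction is unavailable here.

We show that the enormous upper bounds are essentially correct. Fix a connected network of bipartite sources with $n$ parties, other than a Bell scenario. With $d$ outcomes per party, the degree is exponential in $d^n$, the number of entries of the observed distribution. This bound applies to every method of deriving inequalities. For the linear programs of inflation, the multiplicity needed on distributions with sufficiently large denominator $q$ is a power of $q$ whose exponent is again exponential in $d^n$. In this sense the degree is related to the *exponent* of the multiplicity.

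Repeated squaring is the obvious source of high degree, but two difficulties stand in its way. First, there must be $\Theta(d^n)$ intermediate results, although each party can announce only one of $d$ symbols. Second, the intermediate results must not be readable from the distribution, since otherwise quadratic equations would check the computation. We therefore spread the address of each step over all $n$ parties, and split each hidden value into three shares that are never seen together.

Several ingredients are borrowed. Fritz [2] used perfect correlation to make a source act as a measurement setting. Verifying shared secrets by local questions is an idea from multi-prover zero-knowledge proofs [11, 12]. Simulating squares by sums and reciprocals is familiar from Ref. [13]. That a complex zero close to the real domain forces long positivity certificates is classical in connection with Pólya's theorem [14], and a related quadratic example for optimization by inflation appears in Ref. [6].

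## II. NETWORKS, DEGREE AND MULTIPLICITY

A **network** is a connected simple graph $\Gamma=(V,E)$ with $n=|V|\ge2$. Its DAG has an observed node, or **party**, for each vertex. For each edge $e$ it has a latent root node, or **source**, $\lambda_e$, whose children are the two endpoints of $e$. The Triangle scenario is the cycle of length three. A **leaf** is a party with only one source.

We call $\Gamma$ **Bell-like** if it is a tree of diameter at most three. Any other network contains a cycle or a path on five vertices. It therefore contains a party with two neighbours that are not leaves.

Let each party have $d$ outcomes, and let $\mathbb A\subset\mathbb R^{d^n}$ be the affine space of vectors whose entries sum to one. We write $\mathcal M\subset\mathbb A$ for the set of distributions compatible with the DAG, with classical sources of unrestricted cardinality.

Private randomness can be absorbed into a source, so the parties may be assumed to respond deterministically. By Ref. [5, Prop. 2 and its proof], each source can then be redistributed on at most $d^n+1$ of its values without changing the responses or the observed distribution. Consequently

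$$\mathcal M=\bigcup_F F(\Sigma^{E}), \tag{1}$$

where $\Sigma$ is the probability simplex on $d^n+1$ points and $F$ ranges over finitely many multilinear maps with coefficients in $\{0,1\}$. In particular, $\mathcal M$ is compact and semialgebraic.

The **degree** $\mathsf{Deg}(\Gamma,d)$ is the least $D$ such that $\mathcal M$ is a finite Boolean combination of sets $\{f\geq0\}$, where the $f$ are real polynomials on $\mathbb A$ of degree at most $D$. The number of polynomials is not restricted. If the Boolean combination need only agree with $\mathcal M$ on strictly positive distributions, we denote the least degree by $\mathsf{Deg}^+(\Gamma,d)$.

An **inflation DAG** consists of finitely many copies of the sources and parties. Each copy of a party has as its parents one copy of each of that party's sources. The **multiplicity** is the largest number of copies of any source. A set of observed nodes is **injectable** if its ancestral subgraph contains at most one copy of each original node. It is **pre-injectable** if it is a union of injectable sets with disjoint ancestries [1].

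If $P\in\mathcal M$, then the observed nodes of every inflation DAG carry a distribution $W$ with the following properties. Here $P(\boldsymbol U)$ denotes the marginal of $P$ obtained by dropping copy-indices.

* **(L1)** $W(\boldsymbol U_1\cdots\boldsymbol U_s)=P(\boldsymbol U_1)\cdots P(\boldsymbol U_s)$ for injectable sets with disjoint ancestries.
* **(L2)** Two sets of observed nodes have the same marginal if they are matched by an isomorphism of their ancestral subgraphs that changes only copy-indices.
* **(L3)** $W(\boldsymbol U\boldsymbol U')=P(\boldsymbol U)W(\boldsymbol U')$ whenever $\boldsymbol U$ is injectable and shares no ancestor with $\boldsymbol U'$.

Condition (L1) is the marginal problem of Ref. [1], and (L2) adds its coinciding marginals. Together they include the tests of Ref. [6]. For a given $P$, all three conditions are linear in $W$.

An inflation DAG **refutes** $P$ if no distribution $W$ satisfies (L1). We say that $P$ has **denominator at most $q$** if $q'P$ is an integer vector for some positive integer $q'\le q$. Let $\mathsf{Mult}(\Gamma,d,q)$ be the least $k$ such that every incompatible distribution with denominator at most $q$ is refuted by an inflation DAG of multiplicity at most $k$. The DAG may depend on the distribution. Define $\mathsf{Mult}^*(\Gamma,d,q)$ in the same way, with (L1)–(L3) all imposed.

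**Theorem 1.** *Let $\Gamma$ be a network with $n$ parties that is not Bell-like. There are constants $c_1,c_2,d_0>0$, depending only on $\Gamma$, such that for all $d\ge d_0$,*

$$2^{c_1d^n}\le \mathsf{Deg}^+(\Gamma,d)\le\mathsf{Deg}(\Gamma,d)\le 2^{c_2d^n}, \tag{2}$$

*and for all $d\ge d_0$ and $q\ge d^{2n^2+2}$,*

$$q^{\,2^{c_1d^n}}\le \mathsf{Mult}^*(\Gamma,d,q)\le\mathsf{Mult}(\Gamma,d,q)\le q^{\,2^{c_2d^n}}. \tag{3}$$

For the Triangle scenario, the high degree already occurs in a single irreducible polynomial, the analogue of a facet Bell inequality.

**Theorem 2.** *For the Triangle scenario and $d\ge d_0$, the Zariski closure of the boundary of $\mathcal M$ in $\mathbb A$ has an irreducible component that is a hypersurface of degree at least $2^{c_1d^3}$.*

The upper bounds use one further external result, which is the one-block case of Ref. [15, Thm. 14.16].

**Quantifier elimination.** *Consider an existential formula over the reals with $a$ quantified variables, whose polynomials have degree at most $b\geq2$. It is equivalent to a quantifier-free formula whose polynomials have degree $b^{O(a)}$. If there is one free variable and the input coefficients are integers of at most $\tau$ bits, then the output coefficients are integers of at most $\tau b^{O(a)}$ bits.*

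## III. HIDING A SYSTEM OF EQUATIONS IN A DISTRIBUTION

Until Sec. VII, we fix a network $\Gamma$ that is not Bell-like. We first describe the equations that its sources can be forced to solve.

Let $H=\mathbb F_2^3$. For $p:H\to\mathbb C$ and $\ell\in H$, write $\hat p(\ell)=\sum_\sigma p(\sigma)(-1)^{\ell\cdot\sigma}$. A **banded system** of size $N$ assigns **labels** $\ell_{ij},\ell'_{ij}\in H$ and a **value** $\gamma_{ij}\in[-1,1]$ to each pair $i,j\in[N]$ with $|i-j|\le8$. We require $\gamma_{ij}=1$ when both labels are zero. The equations of the system are

$$\hat p_i(\ell_{ij})\;\hat p'_j(\ell'_{ij})=\gamma_{ij}\qquad(|i-j|\le8). \tag{4}$$

A **solution** consists of probability distributions $p_1,\dots,p_N,p'_1,\dots,p'_N$ on $H$ that satisfy Eq. (4). In a **complex solution**, these may be any complex-valued functions that sum to one.

Similarly, a **complex model** on $\Gamma$ has deterministic responses, and each source has finitely many values whose complex weights sum to one. The weight of an outcome is computed by the usual sum of products.

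**Lemma 3.** *There is a constant $c_0\geq1$, depending only on $\Gamma$, such that every banded system of size $N=m^n$ determines a distribution $P$, with at most $c_0m$ outcomes per party, that has the following properties.*

1. *For fixed labels, $P$ is an affine function of the values. If all values are integer multiples of $1/Q$ for a positive integer $Q$, then $P$ has denominator at most $c_0m^{n^2}Q$.*
2. *Every complex solution gives a complex model for $P$. The weights of two of its sources are positive multiples of the numbers $p_i(\sigma)$ and $p'_j(\sigma)$, and all other weights are positive.*
3. *$P$ is compatible with $\Gamma$ if and only if the system has a solution.*

The rest of this section proves the lemma.

### Constructing the Distribution

Choose a party $A$ with two neighbours $B$ and $C$ that are not leaves. Let $X$ be the source shared by $A$ and $C$, and $Y$ the source shared by $A$ and $B$. Choose a spanning tree of $\Gamma$ that is rooted at $A$ and contains both edges. For $v\ne A$, let $e_v$ be the tree edge leading from $v$ towards the root, and let $V_v$ be the vertex set of the subtree rooted at $v$.

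An **address** is an element of $[m]^V$. By traversing the grid back and forth, we can list the addresses as $w^1,\dots,w^N$ so that consecutive ones differ by $\pm1$ in a single coordinate. Then

$$|i-j|\le8\quad\Longrightarrow\quad w^j-w^i\in\{-8,\dots,8\}^V. \tag{5}$$

*Words.* Each source carries a **word**, which is a tuple of **letters**.

* The word of $X=e_C$ consists of the $n$ coordinates of an address $z^C=x$ and three **shares** $\alpha_1,\alpha_2,\alpha_3\in H$.
* The word of $Y=e_B$ consists of the coordinates of an address $z^B=y$ and three shares $\beta_1,\beta_2,\beta_3\in H$.
* The word of any other tree edge $e_v$ consists of the coordinates of a partial address $z^v\in[m]^{V_v}$.
* Edges outside the tree carry the empty word.

Put $\alpha=\alpha_1+\alpha_2+\alpha_3$ and $\beta=\beta_1+\beta_2+\beta_3$. Note that the source of a leaf of $\Gamma$ carries exactly one letter.

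*Reports.* Each party computes a **report** from the words that it sees. If any of its checks fails, the report is $\bot$.

A party $v\neq A$ checks that $z^u_s=z^v_s$ for every child $u$ of $v$ in the tree and every $s\in V_u$. It then reports $z^v_v$.

Party $A$ writes $x=w^i$ and $y=w^j$. It checks that $|i-j|\le8$, and that $z^u_s=x_s$ for every child $u\notin\{B,C\}$ of $A$ in the tree and every $s\in V_u$. It then reports

$$(x_A,\;y-x,\;\ell_{ij},\;\ell'_{ij},\;r_1,r_2,r_3),\qquad r_h=\ell_{ij}\cdot\alpha_h+\ell'_{ij}\cdot\beta_h\in\mathbb F_2 . \tag{6}$$

A report other than $\bot$ makes a list of **claims**. A report $o$ by $v\ne A$ claims that $z^v_v=o$, and it claims each equality that $v$ checks. A report $(o,\delta,\ell,\ell',r_1,r_2,r_3)$ by $A$ claims each equality $z^u_s=x_s$ that $A$ checks, together with

$$x_A=o,\qquad y_s-x_s=\delta_s\quad(s\in V),\qquad \ell\cdot\alpha_h+\ell'\cdot\beta_h=r_h\quad(h=1,2,3).$$

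Every claim concerns either one letter, or two letters on *different* sources of the reporting party.

*Requests.* Each source $f$ also carries a **tag**, which consists of one **request** to each of its endpoints. A request to $v$ is either blank or names a letter position on a source $e\ne f$ of $v$. A tag is **quiet** if both requests are blank.

*Outputs.* Each party outputs the tags of all its sources, together with an **answer**. The answer is

* its report, if all requests addressed to it are blank;
* the requested letter, if exactly one request addressed to it is not blank;
* $\bot$ otherwise.

Requests to a leaf are always blank, so a leaf always answers with the single letter of its source. The number of tags depends only on $\Gamma$. By Eq. (5), party $A$ has at most $17^n2^9m+1$ reports. Each party therefore has $O(m)$ outcomes.

We define $P$ as the distribution of the outputs in the following **reference experiment**. All tags and all address letters are independent and uniform. Given these, with $x=w^i$ and $y=w^j$, the six shares have the distribution

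$$8^{-6}\left(1+\gamma_{ij}(-1)^{\ell_{ij}\cdot\alpha+\ell'_{ij}\cdot\beta}\right) \tag{7}$$

if $|i-j|\le8$ and the labels are not both zero. Otherwise the shares are uniform.

The reference experiment correlates $X$ with $Y$, so it is not itself a causal model on $\Gamma$. Since there are at most $n^2$ address letters, part 1 of the lemma follows from Eq. (7).

### From Solutions to Causal Models

Suppose that a complex solution is given. Keep the responses and the uniform tags and addresses, but replace the distribution of the shares by

$$\frac{p_i(\alpha)}{64}\cdot\frac{p'_j(\beta)}{64}. \tag{8}$$

The first factor involves only $X$ and the second only $Y$, so this is a complex model of the form required in part 2. We show that it generates $P$.

Fix all tags and address letters. The answers then consist of constants and of $\mathbb F_2$-linear functions of the shares. By Fourier inversion, it suffices to compare the expectations of $(-1)^\phi$, where

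$$\phi=\sum_{h=1}^3\left(g_h\cdot\alpha_h+g'_h\cdot\beta_h\right)$$

ranges over the linear forms spanned by the answers. In both experiments the weight of the shares depends only on $(\alpha,\beta)$. Both expectations therefore vanish unless $(g_h,g'_h)$ is the same pair $(g,g')$ for all three $h$. Assume that this is the case.

Suppose first that $A$ does not answer with a report of the form (6). Then the answers involve at most two shares of $X$ and at most two shares of $Y$. Hence $g=g'=0$, and both expectations equal one.

Suppose next that $A$ does answer with such a report. Party $C$ exposes at most one share of $X$, and $B$ at most one share of $Y$. For some $h$, the shares $\alpha_h$ and $\beta_h$ therefore enter the answers only through $r_h$. It follows that $(g,g')$ is either zero or $(\ell_{ij},\ell'_{ij})$. In the nonzero case, the two expectations are $\gamma_{ij}$ and $\hat p_i(\ell_{ij})\hat p'_j(\ell'_{ij})$, which agree by Eq. (4).

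This proves part 2, and also the "if" direction of part 3.

### From Causal Models to Solutions

Now take *any* causal model for $P$. By Eq. (1), we may assume deterministic responses and finitely many source values, each of positive probability. Every combination of source values then produces an outcome in the support of $P$. The sources are not assumed to carry tags or words, and our first task is to recover these.

**Step 1: Tags.** The endpoints of an edge $e$ always announce the same tag for $e$. They have no other source in common, so this tag is a function of $\lambda_e$ alone. Every tag is attained by some value of $\lambda_e$. Call a value quiet if its tag is quiet.

**Step 2: Words.** Fix a quiet value of $\lambda_e$ and a letter position on $e$. Say that an endpoint **reads** this position if it is a leaf, or if it receives exactly one non-blank request and that request names the position.

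Each endpoint can be made to read by a choice of its other sources. These choices involve disjoint sets of sources for the two endpoints. When both read, their answers agree, because they agree throughout the support of $P$. There is thus a single letter, depending only on $\lambda_e$, that either endpoint gives whenever it reads. This assigns a word to every quiet value.

**Step 3: All claims are true.** Suppose that all sources of $v$ have quiet values and that $v$ answers with a report other than $\bot$. Take one of its claims. It concerns a letter on an edge $\{v,u\}$, and possibly a letter on an edge $\{v,u'\}$ with $u'\ne u$.

We can make $u$ and $u'$ read these letters without changing the sources of $v$. Indeed, a neighbour that is not a leaf has a source that $v$ does not see. We put the appropriate request on that source and leave all other requests blank. If $u$ and $u'$ need the same source, as in the Triangle scenario, its tag holds both requests.

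The report of $v$ is unchanged, and the resulting outcome lies in the support of $P$. In any such outcome, the answers of the reading neighbours satisfy the claim. The claim therefore holds for the words of Step 2.

**Step 4: The addresses are uniform.** From now on, condition on all tags being quiet. This event is observable, and conditioning on it preserves the independence of the sources. For $v\neq A$, let $\mu_v$ be the distribution of $z^v$, and let $m_v$ be the number of its possible values in the reference experiment.

For $|i-j|\le8$, put $\zeta^C_{ij}=w^i$ and $\zeta^B_{ij}=w^j$. For any other $v\ne A$, let $\zeta^v_{ij}$ be the restriction to $V_v$ of $w^j$ if $v\in V_B$, and of $w^i$ otherwise. We compare two events.

* The hidden event $\mathcal E_{ij}$ is that $z^v=\zeta^v_{ij}$ for all $v\ne A$.
* The observable event $\mathcal F_{ij}$ is that the report of $A$ begins with $(w^i_A,\,w^j-w^i,\,\ell_{ij},\,\ell'_{ij})$, each $v\in V_B$ reports $w^j_v$, and each remaining $v$ reports $w^i_v$.

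On $\mathcal F_{ij}$, the claimed equalities make every partial address a restriction of $y$ in the subtree of $B$, and of $x$ elsewhere. The reports then give $y_s=w^j_s$ for $s\in V_B$ and $x_s=w^i_s$ for $s\notin V_B$. Since also $y-x=w^j-w^i$, we obtain $x=w^i$ and $y=w^j$. Thus $\mathcal F_{ij}\subseteq\mathcal E_{ij}$.

In the reference experiment the two events coincide, so $\mathcal F_{ij}$ has probability $\prod_v m_v^{-1}$. In the given model we therefore have

$$\prod_{v\ne A}m_v\,\mu_v(\zeta^v_{ij})\ge1. \tag{9}$$

Set $j=i$, take logarithms, and average over $i\in[N]$. Each $\zeta^v_{ii}$ is uniformly distributed under this average, and so

$$\sum_{v\ne A}\frac1{m_v}\sum_\zeta\log\big(m_v\,\mu_v(\zeta)\big)\ge0 .$$

By strict concavity of the logarithm, the term for $v$ is at most zero, with equality only if $\mu_v$ is uniform. Hence all $\mu_v$ are uniform. Equality then holds in Eq. (9), and $\mathcal F_{ij}=\mathcal E_{ij}$ whenever $|i-j|\le8$.

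**Step 5: The solution.** Let $p_i$ be the distribution of $\alpha$ given $x=w^i$, and let $p'_j$ be the distribution of $\beta$ given $y=w^j$. The event $\mathcal E_{ij}$ constrains each source separately. Given this event, $\alpha$ and $\beta$ are therefore independent with distributions $p_i$ and $p'_j$. By Steps 3 and 4,

$$\hat p_i(\ell_{ij})\,\hat p'_j(\ell'_{ij})=\mathbb E\left[(-1)^{r_1+r_2+r_3}\,\middle|\,\mathcal F_{ij}\right].$$

The right-hand side is determined by $P$, and in the reference experiment it equals $\gamma_{ij}$. This completes the proof of Lemma 3. $\square$

## IV. EXAMPLES OF BANDED SYSTEMS

The equations (4) only involve products. Sums come from the nonnegativity of probabilities, as follows.

Write the elements of $H$ as $(\tau,s)$ with $\tau\in\mathbb F_2^2$ and $s\in\mathbb F_2$, and list $\mathbb F_2^2$ as $g_0,\dots,g_3$. We call the unknowns $p_i$ **left cells** and the unknowns $p'_j$ **right cells**. The four **ports** of a cell $p$ are the numbers

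$$p[r]=24\,\hat p(g_r,1),\qquad r=0,1,2,3.$$

A cell is **balanced** if $\hat p(g,0)=-1/3$ for the three nonzero $g\in\mathbb F_2^2$. A balanced probability distribution gives the event $\tau=0$ probability $\frac14\sum_g\hat p(g,0)=0$. Hence

$$p[0]+p[1]+p[2]+p[3]=96\,\big(p(0,0)-p(0,1)\big)=0. \tag{10}$$

Conversely, let $v_0,\dots,v_3$ be complex numbers with sum zero. They are the ports of the balanced cell

$$p(0,s)=0,\qquad p(\tau,s)=\frac16+\frac{(-1)^s}{192}\sum_rv_r(-1)^{g_r\cdot\tau}\quad(\tau\ne0). \tag{11}$$

If $|v_r|\le4$ and $|\operatorname{Im}v_r|\le\theta$ for all $r$, then each nonzero value of $p$ has real part at least $1/12$ and imaginary part at most $\theta/48$ in modulus. Its argument therefore satisfies

$$|\arg p(\tau,s)|\le\theta/4. \tag{12}$$

In particular, real ports of modulus at most $4$ give a probability distribution.

A **stage** consists of two left cells $L,L'$ and two right cells $R,R'$. Its equations say that $L$ and $R$ are balanced, and that

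$$\begin{gathered}L[2]=-2,\qquad L[3]=R[3]=0,\\ L[0]R[0]=L[1]R'[0]=L'[0]R'[0]=L'[0]R[1]=1.\end{gathered} \tag{13}$$

Define the **parameter** $t$ of the stage by $L[0]=1-t$. In any solution, Eqs. (10) and (13) imply that $t\ne\pm1$ and force the ports of $L$ and $R$ to be those of Table I.

TABLE I. The ports of a stage with parameter $t$. The last two rows are one admissible choice for the cells $L'$ and $R'$, which only relay a value.

| Cell | Port 0 | Port 1 | Port 2 | Port 3 |
|---|---|---|---|---|
| $L$ | $1-t$ | $1+t$ | $-2$ | $0$ |
| $R$ | $1/(1-t)$ | $1/(1+t)$ | $-2/(1-t^2)$ | $0$ |
| $L'$ | $1+t$ | $-(1+t)$ | $0$ | $0$ |
| $R'$ | $1/(1+t)$ | $-1/(1+t)$ | $0$ | $0$ |

Conversely, for every complex $t$ with $|t|\le1/2$, each row sums to zero and has entries of modulus at most $4$. Equation (11) then supplies cells that satisfy the equations of the stage. They are probability distributions when $t$ is real.

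To place stages in a banded system of size $N$, put

$$K=\lfloor N/8\rfloor-2,$$

and assume $K\ge3$. Stage $k\in\{0,\dots,K+1\}$ occupies the indices $8k+1,\dots,8k+8$ on both sides. The cells $L_k,R_k$ have the first of these indices, and $L'_k,R'_k$ have the second. The other six cells on each side are idle.

An equation involving one cell is put in the form (4) by pairing that cell with an idle cell of the same stage, which is given the label zero. Below, no cell has more than six such equations, and no pair of cells occurs in two equations. Unused pairs get zero labels. Cells that are not constrained may be taken uniform. We write $t_k$ for the parameter of stage $k$.

### Example 1: Repeated squaring

Let $0<t,t'<1/2$. Take stages $0,\dots,K$, and add the equations

$$L_0[0]=1-t,\qquad L_{k+1}[0]\,R_k[2]=-2\quad(0\le k<K), \tag{14}$$

together with $L_K[0]=1-t'$. By Table I, these say that $t_0=t$, that $t_{k+1}=t_k^2$, and that $t_K=t'$. The system therefore has a solution if and only if

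$$t'=t^{2^K}. \tag{15}$$

Its labels do not depend on $(t,t')$, and its values are affine in $(t,t')$.

### Example 2: The square root of a tiny negative number

Let $t=1/Q$ for an integer $Q\ge2$. Take stages $0,\dots,K+1$, impose Eq. (14), and add

$$L_K[1]\,R_{K+1}[2]=-2. \tag{16}$$

This says that $1+t_K=1-t_{K+1}^2$, or equivalently

$$t_{K+1}^2=-\theta^2,\qquad\text{where }\theta=Q^{-2^{K-1}}.$$

The system has no solution. It does have a complex solution, obtained from Table I with $t_{K+1}=\sqrt{-1}\,\theta$. Every port then has imaginary part at most $\theta$ in modulus, so every nonzero value of every cell satisfies Eq. (12). All values $\gamma_{ij}$ of this system are integer multiples of $1/(576Q)$.

## V. THE DEGREE OF THE POLYNOMIAL INEQUALITIES

Put $m=\lfloor d/c_0\rfloor$ and $N=m^n$. For a suitable $c_1>0$ and all large $d$, we have

$$K-3\ge c_1d^n. \tag{17}$$

We regard the distributions of Lemma 3 as having $d$ outcomes per party by adding outcomes of probability zero. This does not affect compatibility.

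Let $\Omega=(0,1/2)^2$, and let $S\subset\Omega$ be the curve (15). Lemma 3 and Example 1 give an affine map $P:\mathbb R^2\to\mathbb A$ that sends $\Omega$ to distributions and satisfies

$$P(t,t')\in\mathcal M\iff(t,t')\in S\qquad\text{for }(t,t')\in\Omega. \tag{18}$$

Thus a plane section of $\mathcal M$ is locally a curve of degree $2^K$. This plane lies in a proper face of the probability simplex. The next lemma allows us to move away from that face.

**Lemma 4.** *Let $f_1,\dots,f_s$ be polynomials on $\mathbb A$ of degree at most $D$, and let $P_k:\mathbb R^2\to\mathbb A$ be affine maps converging to $P$. Suppose that $P_k(\Delta)\subseteq\mathcal M$ whenever $\Delta\subseteq\Omega$ is an open disc that meets $S$ and on which each $f_r\circ P_k$ has constant sign, with zero counted as a sign. Then $D\ge2^K$.*

*Proof.* Pass to a subsequence along which each $f_r\circ P_k$ is either always the zero polynomial, or converges to a nonzero polynomial $h_r$ after its coefficient vector is scaled to unit length. Each $h_r$ has degree at most $D$.

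Suppose that $D<2^K$. The substitution $t'=t^{2^K}$ sends distinct monomials of degree at most $D$ to distinct powers of $t$. Each $h_r$ therefore has only finitely many zeros on $S$. Choose an open disc $\Delta\subseteq\Omega$, centred on $S$, on whose closure no $h_r$ vanishes.

For all large $k$ in the subsequence, every $f_r\circ P_k$ has constant sign on $\Delta$, so $P_k(\Delta)\subseteq\mathcal M$. Since $\mathcal M$ is closed, $P(\Delta)\subseteq\mathcal M$. By Eq. (18), the curve $S$ then contains a disc, which is impossible. $\square$

*Proof of Eq. (2).* Suppose that a Boolean combination of the inequalities $f_r\ge0$ agrees with $\mathcal M$ on strictly positive distributions. Let each party independently replace its output by a uniformly random one with probability $1/k$. This operation is linear, preserves $\mathcal M$, and makes every distribution strictly positive. Let $P_k$ be the result of applying it to $P$.

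On a disc as in Lemma 4, the Boolean combination has a constant truth value. That value is "true", because the disc meets $S$. The hypothesis of the lemma thus holds, and $\mathsf{Deg}^+\ge2^K\ge2^{c_1d^n}$.

For the upper bound, each set $F(\Sigma^E)$ in Eq. (1) is defined by an existential formula with $|E|(d^n+1)$ quantified variables and degree at most $|E|$. Quantifier elimination describes it in degree $2^{O(d^n)}$. Taking a finite union does not increase the degree. $\square$

The same phenomenon occurs with binary variables if their number is allowed to grow. Split each party of the Triangle scenario into $k$ binary nodes with the same two parents. The compatible set is that of the Triangle scenario with $d=2^k$. This DAG has three latent nodes and $3k$ binary observed nodes, and its degree is $2^{\Theta(2^{3k})}$.

## VI. THE MULTIPLICITY OF THE INFLATION DAGS

We now prove Eq. (3).

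### A Distribution That Survives Inflation

Put $Q=\lfloor\sqrt q\rfloor$, and let $P$ be the distribution that Lemma 3 assigns to Example 2. It is incompatible with $\Gamma$. For $d\ge576c_0$ and $q\ge d^{2n^2+2}$, its denominator is at most

$$576\,c_0\,m^{n^2}Q\le d^{n^2+1}\sqrt q\le q.$$

By part 2 of Lemma 3, $P$ has a complex model. The nonzero weights of $X$ and $Y$ have arguments of modulus at most $\theta/4$, and all other weights are positive.

Take any inflation DAG of multiplicity $k\le1/\theta$. Give each copy of a source the weights of its original, and each copy of a party the response function of its original. Summing products of weights defines a complex function $\widetilde W$ on the joint outcomes, with total sum one.

The weights of each source sum to one. Hence the marginal of $\widetilde W$ on a set of nodes is computed from the ancestral subgraph of that set alone, and it factorizes over disjoint ancestries. Since the complex model generates $P$, it follows that $\widetilde W$ satisfies the equations (L1)–(L3). These equations are linear with real coefficients, so

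$$W=\operatorname{Re}\widetilde W$$

also satisfies them and sums to one.

Each product of weights contains at most $2k$ factors from copies of $X$ and $Y$. If it is nonzero, its argument has modulus at most $2k\cdot\theta/4\le1/2<\pi/2$. Every product thus has nonnegative real part, and $W$ is a probability distribution.

No inflation DAG of multiplicity at most $1/\theta$ can therefore refute $P$, even with (L2) and (L3) imposed. Using $Q\ge q^{1/4}$ and Eq. (17), we conclude that

$$\mathsf{Mult}^*(\Gamma,d,q)>Q^{2^{K-1}}\ge q^{2^{K-3}}\ge q^{2^{c_1d^n}}.$$

### The Matching Upper Bound

We first recall the sampling argument of Navascués and Wolfe [6]. Take $k$ copies of every source, and a copy of each party for every choice of copies of its sources. Suppose that a distribution $W$ on this DAG satisfies (L1) for $P$.

Fix an assignment $\omega$ of outcomes to all observed nodes. Choosing a uniformly random copy of each source selects one copy of each party. Their outcomes have a distribution $P_\omega\in\mathcal M$.

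Now draw $\omega$ from $W$, and make two independent selections with joint outcomes $o$ and $o'$. Writing $\delta_o$ for the point mass at $o$, we have

$$\mathbb E\,\|P_\omega-P\|_2^2=\mathbb E\,\langle\delta_o-P,\;\delta_{o'}-P\rangle .$$

Selections that share no copy of a source contribute zero, by (L1). The remaining selections have probability at most $|E|/k$, and the inner product is at most $2$. Hence

$$\operatorname{dist}(P,\mathcal M)^2\le2|E|/k. \tag{19}$$

Suppose now that $P\notin\mathcal M$ and that $q'P$ is integral, with $q'\le q$. For each $F$ in Eq. (1), consider the formula

$$\exists u\in\Sigma^E:\quad\|q'F(u)-q'P\|_2^2=q'^2\varepsilon$$

in the free variable $\varepsilon$. It has $O(d^n)$ quantified variables, degree at most $2|E|$, and integer coefficients of $O(\log q)$ bits. Quantifier elimination gives an equivalent formula whose coefficients have at most $2^{O(d^n)}\log q$ bits.

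The least $\varepsilon$ satisfying the formula is positive. As an endpoint of the set defined by the formula, it is a root of one of the nonzero output polynomials. A nonzero root of an integer polynomial with coefficients bounded by $J$ has modulus at least $1/(1+J)$. Therefore

$$\operatorname{dist}(P,\mathcal M)^2\ge q^{-2^{O(d^n)}}.$$

By Eq. (19), multiplicity $q^{2^{O(d^n)}}$ suffices to refute $P$. This completes the proof of Theorem 1. $\square$

## VII. BELL SCENARIOS ARE THE ONLY EXCEPTIONS

The hypothesis on $\Gamma$ in Theorem 1 cannot be weakened. The following statement restates known facts about Bell scenarios [1, 2, 16] in our notation.

**Proposition 5.** *If $\Gamma$ is Bell-like, then $\mathsf{Deg}(\Gamma,d)\le nd$, and $\mathsf{Mult}(\Gamma,d,q)\le d$ for all $q$.*

*Proof.* There is an edge $\{A,B\}$ such that every other party is a leaf attached to $A$ or $B$. Call the outputs of these other parties the settings. A distribution is compatible exactly when the settings are mutually independent and the conditional distribution of $A,B$, on settings of positive probability, is Bell-local. Necessity follows by conditioning on the source shared by $A$ and $B$. For sufficiency, let each remaining source carry its setting.

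The supports of the settings are specified by linear conditions, and independence is expressed in degree at most $n$. For given supports, the Bell-local distributions form a polytope. Multiplying each of its inequalities by the product of all nonzero marginal probabilities of the individual settings gives degree at most $(n-2)d+1$. This proves the first bound.

For the second bound, keep one copy of the central source, and take $d$ copies of every other source together with its leaf. Include a copy of $A$ and of $B$ for each choice of copies of its sources. Condition (L1) forces the settings of $P$ to be independent. Moreover, one copy of $A$, one copy of $B$ and all copies of the settings form a pre-injectable set.

Condition on an assignment in which the copies of each setting run through its support. The copies of $A$ and $B$ then give a joint distribution of outcomes for all settings, with the correct pairwise marginals. This is a Bell-local model. $\square$

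## VIII. CONCLUSIONS

For a fixed connected network of bipartite sources, the two numbers singled out in Ref. [1] behave in one of two ways. In Bell-like networks, both are at most linear in the number of outcomes. In every other network, for large $d$ and $q\ge d^{2n^2+2}$,

$$\mathsf{Deg}=2^{\Theta(d^n)}\qquad\text{and}\qquad\mathsf{Mult}=q^{\,\mathsf{Deg}^{\Theta(1)}}.$$

In particular, no refinement of inflation, and no other technique, can characterize the Triangle scenario by inequalities of degree $2^{o(d^3)}$. Generic quantifier elimination already achieves the optimal degree, up to the constant in the exponent.

The results have three limitations. The constants are poor, so the theorems say nothing about small alphabets such as the binary Triangle scenario. The bounds concern exact compatibility, and Eq. (19) shows that our hard distributions lie extremely close to compatible ones. Finally, the multiplicity bound concerns the linear conditions (L1)–(L3). Taking real parts need not preserve independence between two non-injectable sets, so our argument does not cover the nonlinear strategy of Ref. [1]. The degree bound does apply to that strategy.

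It would be interesting to determine the multiplicity required by the nonlinear strategy, and to find the exponent that replaces $n$ when a source may have more than two children.

## Appendix A: A Boundary Hypersurface of High Degree for the Triangle Scenario

To prove Theorem 2, we move the curve of Sec. V into the interior of $\mathcal M$. Interiors and boundaries are taken in $\mathbb A$.

**Lemma 6.** *For the Triangle scenario, there are affine maps $T_\eta:\mathbb A\to\mathbb A$, for $0<\eta<1$, that send $\mathcal M$ into its interior and converge to the identity as $\eta\to0$.*

*Proof.* Identify the joint outcomes with $\mathbb Z_d^3$. Take a model for $P\in\mathcal M$ and any distribution $R$ on $\mathbb Z_d^3$. Independently with probability $\eta$, replace each source by a flagged value that carries its own sample from $R$.

A party that sees no flag responds as before. A party that sees two flags with the same sample outputs its own coordinate of that sample. Any other party outputs a fresh uniform value. Call the resulting distribution $T_\eta(P,R)$. It lies in $\mathcal M$.

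Let $\chi$ be a nontrivial character of $\mathbb Z_d^3$. Put $a=2$ if $\chi$ depends on one coordinate, and $a=3$ otherwise. The parties on which $\chi$ depends see $a$ sources in total. If any of these parties outputs a fresh uniform value, the contribution to the expectation of $\chi$ is zero. The expectation of $\chi$ under $T_\eta(P,R)$ is therefore

$$(1-\eta)^a\sum_oP(o)\chi(o)+\eta^a\sum_oR(o)^a\chi(o). \tag{A1}$$

At the uniform distribution $R=U$, the derivative with respect to $R$ multiplies each nontrivial Fourier coefficient by $a\eta^ad^{-3(a-1)}$. It is thus invertible. By the inverse function theorem, $T_\eta(P,U)$ is an interior point of $\mathcal M$. Equation (A1) shows that $T_\eta=T_\eta(\cdot,U)$ is affine and converges to the identity. $\square$

*Proof of Theorem 2.* The boundary $\partial\mathcal M$ is semialgebraic and has positive codimension. Let $f_1,\dots,f_s$ be irreducible polynomials defining the codimension-one components of its Zariski closure. Let $Z$ be the union of the remaining components.

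Consider a connected component $O$ of the open set on which no $f_r$ vanishes. Since $Z$ has codimension at least two, $O\setminus Z$ is connected and dense in $O$. It is also disjoint from $\partial\mathcal M$. As $\mathcal M$ is closed, we obtain

$$O\cap\operatorname{int}\mathcal M\ne\emptyset\quad\Longrightarrow\quad O\subseteq\mathcal M. \tag{A2}$$

Let $P$ and $S$ be as in Eq. (18). By Lemma 6, $T_{1/k}(P(\overline S))$ is a compact subset of $\operatorname{int}\mathcal M$. We can therefore translate $T_{1/k}\circ P$ by a generic vector of length at most $1/k$ to obtain an affine map $P_k$ with two properties: $P_k(S)\subseteq\operatorname{int}\mathcal M$, and no $f_r\circ P_k$ is the zero polynomial.

Let $\Delta$ be a disc as in Lemma 4. The constant sign of each $f_r\circ P_k$ on $\Delta$ is then nonzero. Hence $P_k(\Delta)$ lies in a single component $O$, and this component meets $\operatorname{int}\mathcal M$. By Eq. (A2), $P_k(\Delta)\subseteq\mathcal M$. Lemma 4 now shows that some $f_r$ has degree at least $2^K\ge2^{c_1d^3}$. $\square$

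---

[1] E. Wolfe, R. W. Spekkens, and T. Fritz, "The inflation DAG technique for causal inference with hidden variables," manuscript of April 27, 2016. Published in revised form as "The inflation technique for causal inference with latent variables," J. Causal Inference **7**, 20170020 (2019), arXiv:1609.00672.

[2] T. Fritz, "Beyond Bell's theorem: correlation scenarios," New J. Phys. **14**, 103001 (2012).

[3] C. Branciard, D. Rosset, N. Gisin, and S. Pironio, "Bilocal versus nonbilocal correlations in entanglement-swapping experiments," Phys. Rev. A **85**, 032119 (2012).

[4] R. Chaves, "Polynomial Bell inequalities," Phys. Rev. Lett. **116**, 010402 (2016).

[5] D. Rosset, N. Gisin, and E. Wolfe, "Universal bound on the cardinality of local hidden variables in networks," Quantum Inf. Comput. **18**, 910 (2018), arXiv:1709.00707.

[6] M. Navascués and E. Wolfe, "The inflation technique completely solves the causal compatibility problem," J. Causal Inference **8**, 70 (2020), arXiv:1707.06476.

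[7] D. Geiger and C. Meek, "Quantifier elimination for statistical problems," in *Proc. 15th Conference on Uncertainty in Artificial Intelligence* (1999).

[8] J. M. da Silva, A. Pozas-Kerstjens, and F. Parisio, "Local models and Bell inequalities for the minimal triangle network," arXiv:2503.16654.

[9] M. A. Cueto, E. A. Tobis, and J. Yu, "An implicitization challenge for binary factor analysis," J. Symbolic Comput. **45**, 1296 (2010).

[10] Y. Shitov, "A universality theorem for nonnegative matrix factorizations," arXiv:1606.09068.

[11] M. Ben-Or, S. Goldwasser, J. Kilian, and A. Wigderson, "Multi-prover interactive proofs: how to remove intractability assumptions," in *Proc. 20th ACM Symposium on Theory of Computing* (1988).

[12] C. Dwork, U. Feige, J. Kilian, M. Naor, and S. Safra, "Low communication 2-prover zero-knowledge proofs for NP," in *Advances in Cryptology, CRYPTO '92*.

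[13] M. Abrahamsen, A. Adamaszek, and T. Miltzow, "The art gallery problem is ∃ℝ-complete," in *Proc. 50th ACM Symposium on Theory of Computing* (2018).

[14] V. Powers and B. Reznick, "A new bound for Pólya's theorem with applications to polynomials positive on polyhedra," J. Pure Appl. Algebra **164**, 221 (2001).

[15] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. (Springer, 2006).

[16] A. Fine, "Hidden variables, joint probability, and the Bell inequalities," Phys. Rev. Lett. **48**, 291 (1982).
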